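\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\hd}{\hat d}
\newcommand{\lam}{\lambda}

\title{Phylogenetic forests beyond the safety radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a binary tree on $n$ leaves whose edges have length at least $f$,
and suppose that every distance between leaves is known with error less than
$\eps$. The data determine $T$ when $\eps\le f/2$, and the constant $1/2$ is
optimal. We ask how much of $T$ survives larger errors. We show that for
$\eps\le 2f/3$ at most one edge is lost: at most three topologies with edges
of length at least $f$ fit the data, they agree on all splits but one, and
they can be listed in polynomial time. For $\eps>2f/3$ exponentially many
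topologies may fit.

We then consider distorted metrics, where edge lengths lie in $[f,g]$ and
distances above $M$ may be missing. For $\eps<f/2$, Mossel reconstructed a
forest of $T$ with $1+2^{-\Omega(M/g)}n$ trees. For $f/2<\eps\le 2f/3$ we show
that the optimal worst-case number of trees is $(2+o(1))ng/M$, as $n$ and then
$M/g$ tend to infinity, and we attain it in polynomial time. For $\eps>2f/3$
and fixed $g>f$, linearly many trees are needed even if no distance is missing.

Finally, if no distance is missing, any tree that fits the data and has edges
of length at least $f$ makes fewer than $k$ mistakes on each path when
$\eps\le fk/(k+1)$, and has a positive fraction of correct splits when
$\eps<3f/2$. These thresholds are also sharp.
\end{abstract}

\section{Introduction}

A distance method in phylogeny estimates the distances between species and
then looks for a tree that explains the estimates. We refer to \cite{SS} for
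background. The basic guarantee for such methods compares the largest error
$\eps$ with the length $f$ of the shortest edge. If $\eps<f/2$, the four-point
condition \cite{Bun} identifies the tree. Atteson \cite{Att} proved that
neighbor joining succeeds under the same assumption, and that no method
tolerates larger errors. The constant $1/2$ is known as the optimal
{\em safety radius}.

Long distances are hard to estimate, and the method of Erd\H{o}s, Steel,
Sz\'ekely and Warnow \cite{ESSW} avoids them. Mossel \cite{Mos} asked what can
be learned if only distances up to $M$ are available. When all edge lengths
lie in $[f,g]$ and $\eps<f/2$, he reconstructs a forest with
$1+2^{-\Omega(M/g)}n$ trees, from which the true tree is obtained by adding
edges. Later algorithms remove the need to know bounds on the edge lengths
\cite{DHJ}, or contract the edges that are short compared with $\eps$
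\cite{GMS,DMR}. In \cite{DMR}, for example, the edges that are guaranteed to
survive have length more than $4\eps$.

The assumption $\eps<f/2$ in \cite{Mos} comes from the problem of recovering
the whole tree. But the example showing that $1/2$ is optimal for that problem
makes a single edge ambiguous, and a forest is allowed to miss many edges.
This suggests the following question: {\em what is the safety radius of a
forest?} One might expect that the example can be repeated throughout the
tree, so that the answer is again $1/2$.

We prove that the answer is $2/3$. Up to this radius, two ambiguous edges
cannot coexist if the distances between their neighborhoods are known. To see
why, suppose that $T$ contains two rooted subtrees $((a_1,b_1),c_1)$ and
$((a_2,b_2),c_2)$. Then
\[
\big[d(a_1,c_1)+d(a_2,c_2)+d(b_1,b_2)\big]
-\big[d(a_1,b_1)+d(a_2,b_2)+d(c_1,c_2)\big]\ \ge\ 4f .
\]
In a tree where $b_i$ and $c_i$ are exchanged for both $i=1,2$, the same
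expression is at most $-4f$. It involves only six distances, so the data
reveal its sign whenever $6\eps\le 4f$.

This test compares parts of the tree that may be far apart, which changes the
role of $M$. For large $n$ and $M/g$, the optimal number of trees per leaf has
three regimes.
\begin{center}
\begin{tabular}{lll}
error & trees per leaf & \\ \hline
$\eps<f/2$ & $2^{-\Theta(M/g)}$ & \cite{Mos}\\
$f/2<\eps\le 2f/3$ & $(2+o(1))\,g/M$ & Theorem \ref{thm:forest}\\
$\eps>2f/3$, with $g>f$ & at least $c(g/f)>0$ & Theorem \ref{thm:forest}
\end{tabular}
\end{center}

The constants $1/2$ and $2/3$ begin a sequence. We show that two tree metrics
with edges of length at least $f$, which disagree on $k$ edges of one path,
differ by at least $2fk/(k+1)$ on some pair of leaves. We also show that two
such metrics that are within $(3-\eta)f$ of each other share a fraction of
their splits that is bounded below in terms of $\eta>0$, once $n$ is large.
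Both bounds are tight.

Earlier work has gone past Atteson's condition in other ways. Mihaescu, Levy
and Pachter \cite{MLP} give conditions on quartets under which neighbor
joining succeeds, and prove guarantees for individual long edges. Gascuel and
Steel \cite{GS} replace worst-case errors by independent Gaussian ones. Our
lower bounds, like theirs, exchange leaves inside many three-leaf subtrees.
Without a lower bound on edge lengths, finding an $\ell_\infty$-closest tree
metric is NP-hard \cite{ABF}, and the closest metrics may have different
topologies \cite{BL}. We know of no earlier bound on the number of lost edges
that holds for all errors up to a radius larger than $1/2$. Our results
concern arbitrary errors, such as the bias caused by a wrong mutation model.
We make no claim about sequence length when the model is correct.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:def} contains the definitions and the main results.
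\item In Section \ref{sec:path} we compare two trees along a path. The main
tool is an inequality in which conflicts at different places on the path add up.
\item In Section \ref{sec:list} we list the trees that fit a complete matrix.
\item In Section \ref{sec:forest} we apply this to sets of at most eight
leaves, and assemble the answers into a forest.
\item The examples that prove tightness are in the appendix.
\end{itemize}

\section{Definitions and main results}\label{sec:def}

Trees are unrooted and have a labeled leaf set $L$ of size $n\ge4$. An
{\em $f$-tree} is a binary tree whose edges have length at least $f>0$. It is
an {\em $(f,g)$-tree} if the lengths are also at most $g$. We write $d$ and
$d'$ for the path metrics of $T$ and $T'$. Each edge defines a {\em split} of
$L$ into two parts. A binary tree has $n-3$ interior edges, and its splits
determine its topology.

For $Y\subseteq L$, the restriction $T|Y$ is obtained from the subtree spanned
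by $Y$ by suppressing the vertices of degree two and adding up lengths. A
restriction of an $f$-tree is an $f$-tree.

A {\em quartet} is a set of four leaves. A tree {\em displays} $ab|cz$ if the
path from $a$ to $b$ and the path from $c$ to $z$ have no common vertex. The
path that joins these two paths is the {\em central path} of the quartet. In a
tree that is not binary, a quartet may be {\em unresolved}, meaning that none
of its three pairings is displayed. We use the standard fact that a tree with
no vertices of degree two is determined by the pairings it displays, and can
be computed from them in polynomial time \cite[Chapter 6]{SS}, \cite{BG}.

The following two notions are taken from \cite{Mos}.

\begin{Definition}
Let $0<\eps<M\le\infty$. A symmetric function $\hd$ on pairs of leaves is an
{\em $(\eps,M)$ distortion} of $d$ if, for every pair $u,v$, either
$|\hd(u,v)-d(u,v)|<\eps$, or $\hd(u,v)=\infty$ and $d(u,v)>M$.
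\end{Definition}

\begin{Definition}
A {\em forest of $T$} consists of a partition $L_1,\ldots,L_\alpha$ of $L$,
whose parts span pairwise vertex-disjoint subtrees of $T$, together with the
topologies $T|L_1,\ldots,T|L_\alpha$.
\end{Definition}

The tree $T$ is obtained from such a forest by adding $\alpha-1$ edges
\cite[Section 3]{Mos}. A forest of two trees at once is an agreement forest in
the sense of \cite{AS}.

An $f$-tree on $Y\subseteq L$ {\em fits} $\hd$ if its metric differs from
$\hd$ by less than $\eps$ on every pair in $Y$. A topology fits if it does so
for some edge lengths that are all at least $f$. The algorithms below are
given $\hd$ and the parameters, as rational numbers.

\begin{Theorem}\label{thm:list}
Let $\hd$ be an $(\eps,\infty)$ distortion of the metric of an $f$-tree $T$,
with $\eps\le 2f/3$. Then at most three topologies on $L$ fit $\hd$, and there
are $n-4$ interior splits common to all of them. These topologies can be
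listed in polynomial time.

If $\eps>2f/3$ and $n\ge 9$, there is a matrix $\hd$ that is fitted by at
least $3^{\lfloor n/3\rfloor}$ topologies.
\end{Theorem}

Fix $n,f,g,\eps$ and $M$. Let $\alpha^*$ be the least $\alpha$ for which there
is a rule that, given any $(\eps,M)$ distortion of the metric of any
$(f,g)$-tree $T$ on $n$ leaves, returns a forest of $T$ with at most $\alpha$
trees.

\begin{Theorem}\label{thm:forest}
\leavevmode
\begin{enumerate}
\item[(i)] If $\eps\le 2f/3$ and $10^4g\le M<\infty$, then
\[
\alpha^*\ \le\ 2+\frac{2ng}{M}\Big(1+500\,\frac gM\log_2\frac Mg\Big).
\]
If $\eps\le2f/3$ and $M=\infty$, then $\alpha^*\le2$. In both cases a forest
that meets the bound can be computed in polynomial time.
\item[(ii)] If $\eps>f/2$ and $M<\infty$, then
$\alpha^*\ge\lfloor 2ng/(M+6g)\rfloor$, provided that this number is at least $3$.
\item[(iii)] Let $\eps>2f/3$ and $g>f$, and put $j=\lceil f/(3(g-f))\rceil$.
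Then $\alpha^*\ge\lfloor n/(2^j+1)\rfloor$ for every $M\le\infty$, provided
that this number is at least $3$.
\end{enumerate}
\end{Theorem}

For $g\ge 4f/3$ the bound in (iii) is $\lfloor n/3\rfloor$. Thus, for such $g$
and with complete data, $\alpha^*$ jumps from at most $2$ to at least
$\lfloor n/3\rfloor$ as $\eps$ passes $2f/3$.

The upper bounds come from a comparison of two tree metrics. Given $T$ and
$T'$, call an edge of $T$ {\em wrong} if its split is not a split of $T'$.

\begin{Theorem}\label{thm:compare}
Let $T$ and $T'$ be $f$-trees on $L$, and let
$\Delta=\max_{u,v\in L}|d(u,v)-d'(u,v)|$.
\begin{enumerate}
\item[(i)] If some path of $T$ contains $k$ wrong edges, then
$\Delta\ge 2fk/(k+1)$. For every $k\ge1$ there are pairs of trees for which
equality holds.
\item[(ii)] If $\Delta\le(3-\eta)f$ with $\eta>0$, then $T$ and $T'$ have at
least $2^{-500/\eta^2}(n-2)-1$ interior splits in common. For every even
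$n\ge4$ there are pairs with $\Delta=3f$ and no common interior split.
\end{enumerate}
\end{Theorem}

Two trees that fit the same matrix satisfy $\Delta<2\eps$. Conversely, if
$\Delta<2\eps$ then both fit $(d+d')/2$. So $\eps\le fk/(k+1)$ is exactly the
range in which every fitting tree is guaranteed to make fewer than $k$
mistakes on each path, and $3f/2$ is the threshold for a guaranteed positive
fraction of correct splits. For $\eps>2f/3$ these statements are not
algorithmic. We do not know whether a fitting tree can be found in polynomial
time in that range.

\section{Wrong edges along a path}\label{sec:path}

In this section we prove the inequalities in Theorem \ref{thm:compare}. We
scale so that $f=1$ and write $\delta=d'-d$.

Suppose that $T$ displays $ab|cz$ with a central path of length $w$, and that
$T'$ displays $ac|bz$ with a central path of length $w'$. Adding the
four-point identities of the two trees gives
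\begin{equation}\label{eq:four}
\delta(a,b)+\delta(c,z)-\delta(a,c)-\delta(b,z)=2(w+w').
\end{equation}
In particular, every quartet on which the trees disagree satisfies
\begin{equation}\label{eq:conflict}
w+w'\le 2\Delta .
\end{equation}

Every path extends to a path between two leaves. Fix two leaves $x,y$, and
number the vertices on the path from $x$ to $y$ in $T$ by $0,1,2,\ldots$ Let
$e_j$ be the edge between vertices $j$ and $j+1$. The {\em level} $\lam(z)$ of
a leaf $z$ is the number of the vertex of this path that is nearest to $z$.
Define $\lam'(z)$ in the same way in $T'$. In both trees $x$ is the only leaf
on the lowest level and $y$ is the only leaf on the highest. Put
$\phi(z)=\delta(x,z)$, so that $|\phi|\le\Delta$.

\begin{Definition}
A pair of leaves $(b,c)$ is an {\em inversion} if $\lam(b)<\lam(c)$ and
$\lam'(b)\ge\lam'(c)$. It {\em spans} the edges $e_j$ with
$\lam(b)\le j<\lam(c)$, and its {\em width} is $\lam(c)-\lam(b)$. A leaf $p$
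is {\em beyond} the inversion if $\lam(p)>\lam(c)$ and $\lam'(p)>\lam'(b)$.
Inversions $(b_1,c_1),\ldots,(b_s,c_s)$ form a {\em chain} if $b_j$ and $c_j$
are beyond $(b_i,c_i)$ whenever $i<j$.
\end{Definition}

The split of $e_j$ separates $x$ from $y$. It is therefore a split of $T'$
exactly when every leaf on the side of $x$ has smaller $\lam'$ than every leaf
on the side of $y$. In other words, {\em $e_j$ is wrong if and only if some
inversion spans it}.

Neither $x$ nor $y$ belongs to an inversion, and $y$ is beyond every
inversion. Let $p$ be beyond an inversion $(b,c)$ of width $t$. Then $T$
displays $xb|cp$ with $w\ge t$. The tree $T'$ displays $xc|bp$ if
$\lam'(b)>\lam'(c)$, and $xp|bc$ if $\lam'(b)=\lam'(c)$. In either case
$w'\ge1$, so by (\ref{eq:conflict})
\begin{equation}\label{eq:width}
t+1\le 2\Delta .
\end{equation}

The next lemma shows that conflicts at different places reinforce each other.

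\begin{Lemma}\label{lem:chain}
A chain of inversions of widths $t_1,\ldots,t_s$ satisfies
$\sum_{i=1}^s(t_i+1-\Delta)\le\Delta$.
\end{Lemma}

\begin{proof}
Let $p$ and $q$ be leaves, possibly equal, that are beyond an inversion
$(b,c)$ of width $t$. We claim that there are
$\tilde p,\tilde q\in\{b,c,p,q\}$ with
\begin{equation}\label{eq:step}
\phi(\tilde p)-\phi(\tilde q)\ \ge\ \phi(p)-\phi(q)+2(t+1-\Delta).
\end{equation}

Suppose first that $\lam'(b)=\lam'(c)$. Then (\ref{eq:four}) gives
\[
\phi(b)+\delta(p,c)-\phi(p)-\delta(b,c)\ge 2(t+1).
\]
Hence $\phi(b)\ge\phi(p)+2(t+1-\Delta)$, and we take
$(\tilde p,\tilde q)=(b,q)$.

Now suppose that $\lam'(b)>\lam'(c)$. Then (\ref{eq:four}) gives
\[
\phi(b)+\delta(c,p)-\phi(c)-\delta(b,p)\ge 2(t+1).
\]
The difference $d(b,z)-d(x,z)$ takes the same value for all $z$ with
$\lam(z)>\lam(b)$, and the analogous statement holds in $T'$. Therefore
$\delta(b,p)=\delta(b,q)+\phi(p)-\phi(q)$. Substituting, we get
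\[
\phi(b)-\phi(c)\ \ge\ \phi(p)-\phi(q)+2(t+1)+\delta(b,q)-\delta(c,p),
\]
and we take $(\tilde p,\tilde q)=(b,c)$. This proves the claim.

Start with $p=q=y$ and apply (\ref{eq:step}) to the inversions of the chain,
from the last to the first. At each step the two current leaves are $y$ or
belong to later inversions, so they are beyond the inversion being processed.
We end with two leaves whose values of $\phi$ differ by at least
$2\sum_i(t_i+1-\Delta)$. Such a difference is at most $2\Delta$.
\end{proof}

A {\em run} is a set of consecutive wrong edges $e_j,\ldots,e_l$.

\begin{Lemma}\label{lem:run}
If $\Delta<2$, then every run is spanned by a single inversion.
\end{Lemma}

\begin{proof}
Let $e_j,\ldots,e_l$ be a shortest run for which this fails. Then $l>j$, some
inversion $(b,c)$ spans $e_j,\ldots,e_{l-1}$, and some inversion $(b',c')$
spans $e_{j+1},\ldots,e_l$. Neither spans the whole run, so
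\[
\lam(b)\le j,\qquad \lam(b')=j+1\le l=\lam(c),\qquad \lam(c')\ge l+1 .
\]
The pair $(b,c')$ is not an inversion, since it would span the run. Hence
\[
\lam'(c)\le\lam'(b)<\lam'(c')\le\lam'(b').
\]
Let $a=x$ if the first of these inequalities is strict, and $a=b$ otherwise.
Let $a'=y$ if the last is strict, and $a'=c'$ otherwise.

Then $T'$ displays $ac|b'a'$, and the central path has at least three edges.
Indeed, it contains the segment of the path from $x$ to $y$ between levels
$\lam'(b)$ and $\lam'(c')$. It also contains at least one more edge at each
end of this segment. That edge lies on the path from $x$ to $y$ if the
corresponding inequality is strict, and in the subtree hanging there if it is
an equality.

On the other hand, $\lam(a)<\lam(b')\le\lam(c)<\lam(a')$, so $T$ displays
either $ab'|ca'$ or $aa'|b'c$. Now (\ref{eq:conflict}) gives $4\le2\Delta$, a
contradiction.
\end{proof}

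\begin{proof}[Proof of the inequality in Theorem \ref{thm:compare}(i)]
We may assume that $k\ge1$, that $\Delta<2$, and that the path is the one from
$x$ to $y$. By (\ref{eq:width}), $\Delta\ge1$.

For each maximal run choose an inversion that spans it. All spanned edges are
wrong, so the width of the inversion equals the number of edges in the run.
Two maximal runs are separated by an edge whose split belongs to both trees.
The leaves on the side of $y$ of that split have larger $\lam$ and larger
$\lam'$ than the leaves on the side of $x$. So the chosen inversions form a
chain, and their widths satisfy $\sum_i t_i\ge k$.

Since $t+1-\Delta-t(2-\Delta)=(t-1)(\Delta-1)\ge0$ for $t\ge1$, Lemma
\ref{lem:chain} gives $k(2-\Delta)\le\Delta$. That is, $\Delta\ge2k/(k+1)$.
\end{proof}

For $\Delta\ge2$ a run need not be spanned by one inversion, but its length is
still bounded.

\begin{Lemma}\label{lem:long}
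If $\Delta\le3-\eta$ with $\eta>0$, then every run has at most $500/\eta^2$ edges.
\end{Lemma}

\begin{proof}
Note that $\eta\le3$. By (\ref{eq:width}) every inversion has width at most
$4$. So $\lam(v)\ge\lam(u)+5$ implies $\lam'(v)>\lam'(u)$.

Fix a run. Call a level $j$ {\em inner} if both $e_{j-1}$ and $e_j$ belong to
the run. Call an inner level $j$ {\em bridged} if some inversion $(b,c)$ has
$\lam(b)<j<\lam(c)$. Such an inversion has width at least $2$, and the levels
of its leaves lie in $[j-3,j+3]$. Thus $s$ bridged levels that are pairwise at
least $11$ apart give a chain, and Lemma \ref{lem:chain} yields $s\eta\le3$.
Splitting the levels by their residue modulo $11$, we see that at most
$33/\eta$ levels are bridged.

Next consider $\ell\ge3$ consecutive inner levels that are not bridged, and
renumber them $1,\ldots,\ell$. Among the leaves of level $j$, let $a_j$
minimize $\lam'$ and let $z_j$ maximize it. For $j<\ell$, an inversion that
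spans $e_j$ must have its leaves on levels $j$ and $j+1$, so
$\lam'(a_{j+1})\le\lam'(z_j)$. Let $\theta_j=1$ if equality holds here, and
$\theta_j=0$ otherwise. For $1<j<\ell$ the pair $(z_{j-1},a_{j+1})$ is not an
inversion, and hence
\[
\lam'(a_j)\le\lam'(z_{j-1})<\lam'(a_{j+1})\le\lam'(z_j).
\]
In particular $a_j\ne z_j$ and
$\lam'(a_{j+1})-\lam'(a_j)\ge2-\theta_{j-1}$.

The tree $T$ displays $a_jz_j|xa_{j+1}$. The tree $T'$ displays
$a_jx|z_ja_{j+1}$, with a central path of at least $2-\theta_{j-1}+\theta_j$
edges. By (\ref{eq:four}),
\[
\phi(a_{j+1})-\phi(a_j)\ \ge\ 2(3-\theta_{j-1}+\theta_j)-2\Delta
\ \ge\ 2\eta+2\theta_j-2\theta_{j-1}.
\]
Summing over $1<j<\ell$ gives $6\ge2\eta(\ell-2)-2$. So
$\ell\le2+4/\eta\le10/\eta$, and this bound also holds when $\ell\le2$.

The number of edges in the run is one more than the number of inner levels. It
is therefore at most
\[
1+\frac{33}{\eta}+\Big(\frac{33}{\eta}+1\Big)\frac{10}{\eta}
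\ \le\ \frac{9+99+360}{\eta^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:compare}(ii)]
Consider the graph formed by the $n-2$ interior vertices of $T$ and the wrong
edges. Each component is a tree with degrees at most $3$. By Lemma
\ref{lem:long} its diameter is at most $D=\lfloor500/\eta^2\rfloor$, so it has
at most $2^D$ vertices. The number of components is one more than the number
of common interior splits, and the bound follows.
\end{proof}

\section{Listing the trees that fit}\label{sec:list}

\begin{proof}[Proof of the first part of Theorem \ref{thm:list}]
Two $f$-trees that fit $\hd$ have $\Delta<2\eps\le4f/3$. Any two edges of a
tree lie on a common path. So by Theorem \ref{thm:compare}(i) with $k=2$, each
of the two trees has at most one split that the other lacks.

Let $T_1,T_2,T_3$ be distinct topologies that fit. For $i=2,3$, the tree $T_i$
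is obtained from $T_1$ by replacing a split $\sigma_i$ with a split $\tau_i$.
No tree contains both $\sigma_i$ and $\tau_i$, since otherwise $\tau_i$ would
be compatible with every split of the binary tree $T_1$. Suppose that
$\sigma_2\neq\sigma_3$. Then $T_3$ contains $\sigma_2$, and so it does not
contain $\tau_2$. But now $T_2$ has two splits, $\tau_2$ and $\sigma_3$, that
$T_3$ lacks. This is impossible, so $\sigma_2=\sigma_3$. It follows that all
the fitting topologies refine one tree with a single vertex of degree four.
Such a tree has $n-4$ interior splits and three binary refinements.

To compute the list we insert the leaves one at a time, as is done for quartet
data in \cite{BG}. The bound just proved applies to every subset
$Y\subseteq L$. A fitting tree on $Y\cup\{z\}$ restricts to a fitting tree on
$Y$. So the list for $Y\cup\{z\}$ is found among at most $3(2|Y|-3)$
candidates, obtained by attaching $z$ to an edge of a tree in the list for
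$Y$. Whether a candidate fits is a linear program in its edge lengths.
\end{proof}

Now let $\hd$ be an $(\eps,M)$ distortion with $\eps\le2f/3$. Call a set $Y$
of at least four leaves {\em visible} if $\hd$ is finite on all its pairs. For
a visible set, Theorem \ref{thm:list} lets us compute the tree $C(Y)$ whose
splits are those common to all fitting topologies on $Y$. It is either $T|Y$,
or $T|Y$ with one interior edge contracted. A quartet is unresolved in $C(Y)$
exactly when its central path in $T|Y$ is the contracted edge. We record this
as follows.

\begin{Lemma}\label{lem:same}
Let $Y$ be visible and let $Q\subseteq Y$ be a quartet that is unresolved in
$C(Y)$. Then a quartet $Q'\subseteq Y$ is unresolved in $C(Y)$ if and only if
$Q$ and $Q'$ have the same central path in $T$. A quartet that is resolved in
$C(Y)$ has the same pairing there as in $T$. \qed
\end{Lemma}

\section{Forests from distorted metrics}\label{sec:forest}

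In this section we prove Theorem \ref{thm:forest}(i). If $M=\infty$, we
compute $C(L)$ and delete one edge at its vertex of degree four, if it has
one. This gives a forest with at most two trees. So assume that
$10^4g\le M<\infty$, and set
\[
h=\lceil2\log_2(M/g)\rceil,\qquad r=(2h+4)g .
\]
Then $6g\le r\le(4\log_2(M/g)+6)g\le M/112$. We will use repeatedly that
$\eps<g$, so that $\hd$ is within $g$ of $d$ whenever $d\le M$ or $\hd<\infty$.

We first show that the data determine the local structure of a tree $T^*$,
obtained from $T$ by contracting a set of edges that are far apart. We then
cluster the leaves along short paths and grow a tree on each cluster. This
second step follows the plan of \cite{Mos,DMR}.

Call a quartet {\em short} if its six values of $\hd$ are at most $27r$. Its
leaves are then within distance $28r$ of each other, and of every vertex of
its central path.

\begin{Lemma}\label{lem:oracle}
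There is a set $U$ of interior edges of $T$ with the following properties.
\begin{enumerate}
\item[(a)] Distinct edges of $U$ are at distance more than $M-56r$, and
$|U|\le 1+2ng/(M-56r)$.
\item[(b)] Let $T^*$ be obtained from $T$ by contracting $U$. For every short
quartet we can decide in polynomial time whether it is resolved in $T^*$, and
find its pairing if it is.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call a short quartet $Q$ {\em doubtful} if it is unresolved in $C(Q\cup Q')$
for every short quartet $Q'$ such that $Q\cup Q'$ is visible. The doubtful
quartets can be found in polynomial time.

Taking $Q'=Q$, we see that two different topologies fit a doubtful quartet. By
(\ref{eq:conflict}), its central path in $T$ has length $w$ with
$w+f<4\eps\le8f/3$. Hence $w<2f$, and the central path is a single interior
edge. Let $U$ be the set of edges that arise in this way.

Let $e,e'\in U$ be the central edges of doubtful quartets $Q,Q'$, and suppose
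that they are at distance at most $M-56r$. Then $Q\cup Q'$ is visible. Both
quartets are unresolved in $C(Q\cup Q')$, so $e=e'$ by Lemma \ref{lem:same}.

If $|U|\ge2$, start at each edge of $U$ and walk a distance $(M-56r)/2$
towards another edge of $U$. These segments are disjoint, and they lie in the
union of the interior edges, whose total length is at most $ng$. This proves (a).

The edges of $U$ are pairwise non-adjacent. So a short quartet $Q$ is
unresolved in $T^*$ if and only if its central path is an edge of $U$. We
claim that this happens if and only if the following test succeeds:
\begin{quote}
there is a doubtful quartet $Q'$ such that $Q\cup Q'$ is visible and $Q$ is
unresolved in $C(Q\cup Q')$.
\end{quote}
If the test succeeds, then $Q'$ is also unresolved in $C(Q\cup Q')$, and Lemma
\ref{lem:same} shows that $Q$ and $Q'$ have the same central path. Conversely,
suppose that $Q$ has the same central edge as a doubtful quartet $Q'$. Then
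$Q\cup Q'$ is visible, since $56r\le M$, and the test succeeds by the same lemma.

If the test fails, then $Q$ is not doubtful, as otherwise we could take
$Q'=Q$. So $Q$ is resolved in some $C(Q\cup Q'')$ with $Q''$ short. This gives
its pairing in $T$, which is also its pairing in $T^*$.
\end{proof}

All interior vertices of $T^*$ have degree three or four. Let $d^*$ be its
path metric, where the remaining edges keep their lengths. Since $M-56r>12r$,
a path with $d^*$-length at most $12r$ passes through at most one contracted
edge. So for leaves $u,v$,
\begin{equation}\label{eq:star}
d^*(u,v)\le d(u,v),\qquad\text{and}\qquad
d^*(u,v)\le12r\ \Longrightarrow\ \hd(u,v)\le13r .
\end{equation}
Call two leaves {\em neighbors} if $\hd(u,v)\le3r$. Neighbors satisfy
$d^*(u,v)\le4r$.

\begin{Lemma}\label{lem:glue}
If $X\subseteq L$ is connected under the neighbor relation, then the topology
$T^*|X$ can be computed in polynomial time.
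\end{Lemma}

\begin{proof}
Order $X$ so that each leaf after the first has an earlier neighbor. Let $Y$
be an initial segment with $|Y|\ge2$, suppose that $T^*|Y$ is known, and let
$v$ be the next leaf. Put $Z=\{z\in Y:\hd(v,z)\le13r\}$. Any two leaves of
$Z\cup\{v\}$ have $\hd\le26r+3g\le27r$. So all quartets in this set are short,
and Lemma \ref{lem:oracle} gives us $T^*|(Z\cup\{v\})$.

Since $Y$ is connected, every edge of $T^*|Y$ lies on the path between two
neighbors in $Y$. Hence every edge of $T^*|Y$ has length at most $4r$.
Moreover, from every vertex of $T^*|Y$ and in every direction, there is a leaf
of $Y$ within $d^*$-distance $4r$.

Let $p$ be the point at which the path from $v$ meets the subtree spanned by
$Y$. As $v$ has a neighbor in $Y$, we have $d^*(v,p)\le4r$. Let $W=\{p\}$ if
$p$ is a vertex of $T^*|Y$. Otherwise let $W$ consist of the two ends of the
edge of $T^*|Y$ that contains $p$. Each $w\in W$ has $d^*(v,w)\le8r$. By
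(\ref{eq:star}), $Z$ contains $w$ if $w$ is a leaf, and otherwise $Z$ contains
a leaf in every direction from $w$ in $T^*|Y$.

It follows that the vertex or edge of $T^*|Y$ that contains $p$ is also a
vertex or an edge of $T^*|Z$, and that $v$ is attached to it in
$T^*|(Z\cup\{v\})$. Since $T^*|Z$ is a restriction of the known tree $T^*|Y$,
we can identify this vertex or edge in $T^*|Y$ and attach $v$ there.
\end{proof}

The number of clusters is controlled by a variant of the count of deep edges
in \cite[Section 3]{Mos}.

\begin{Lemma}\label{lem:deep}
All but at most $2n2^{-h}$ edges of $T$ lie on a path between two leaves that
has at most $2h+2$ edges.
\end{Lemma}

\begin{proof}
Root $T$ at a leaf that is two edges away from another leaf. The edge at the
root then has the required property. Define the height of an edge as the
number of edges from its lower end to the nearest leaf below it, and let $N_i$
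count the edges of height at least $i$. An edge of height at least $i+1$ has
two children of height at least $i$. So $N_{i+1}\le N_i/2$, and hence
$N_i\le2n2^{-i}$. If an edge and its sibling both have height at most $h$,
they lie on a path as required. This leaves at most $2N_{h+1}\le2n2^{-h}$ edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}(i)]
Call a pair of distinct leaves a {\em link} if $\hd(u,v)\le r-g$. A link has
$d(u,v)<r$, and any two leaves joined by at most $2h+2$ edges form a link. Let
$K$ be the subgraph of $T^*$ that consists of all the leaves and the paths of
all the links. Let $X_1,\ldots,X_s$ be the leaf sets of its components. These
sets span vertex-disjoint subtrees of $T^*$. The number $s-1$ is at most the
number of edges of $T^*$ outside $K$, so $s\le1+2n2^{-h}$ by Lemma
\ref{lem:deep}.

Say that two links {\em meet} if their paths in $T^*$ have a common vertex. In
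that case their paths in $T$ either intersect or are joined by an edge of $U$.
Any two of their leaves then have $d<2r+g$, and so they are neighbors.
Consequently, links $\{u,u'\}$ and $\{v,v'\}$ with four distinct leaves meet
if and only if these leaves form a short quartet and $T^*$ does not display
$uu'|vv'$. Links with a common leaf always meet. By Lemma \ref{lem:oracle} we
can decide which links meet, and thus compute $X_1,\ldots,X_s$. Each $X_i$ is
connected under the neighbor relation, so Lemma \ref{lem:glue} gives $T^*|X_i$.

At each vertex of degree four in these trees, delete one incident edge. Let
$L_1,\ldots,L_\alpha$ be the non-empty sets of labeled leaves in the resulting
components. Different vertices of degree four come from different edges of
$U$, so $\alpha\le s+|U|$.

The sets $L_\beta$ span vertex-disjoint subtrees of $T^*$, and therefore of
$T$. Each $T^*|L_\beta$ is known and has no vertex of degree four. It is
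obtained from $T|L_\beta$ by contracting interior edges, so the two topologies
are equal. We have thus computed a forest of $T$.

Finally, write $\mu=M/g\ge10^4$. Using $2^{-h}\le\mu^{-2}$ and $56r/M\le1/2$, we get
\begin{align*}
\alpha&\le2+\frac{2n}{\mu^2}+\frac{2n}{\mu}\Big(1+\frac{112r}{M}\Big)\\
&\le2+\frac{2n}{\mu}\Big(1+\frac{448\log_2\mu+673}{\mu}\Big)
\ \le\ 2+\frac{2n}{\mu}\Big(1+\frac{500\log_2\mu}{\mu}\Big). \qedhere
\end{align*}
\end{proof}

\appendix
\section{Lower bounds}

\subsection{The number of trees in the forest}

If $\hd$ is a distortion of the metrics of both $T$ and $T'$, then a correct
rule must return a forest of both. We bound its size with the following lemma.

\begin{Lemma}\label{lem:gadget}
Let $G_1,\ldots,G_N$ be disjoint sets of leaves, each of which is one side of
a split of $T$. Suppose that each $G_i$ contains leaves $a,b,c$ such that $T$
displays $ab|cz$ and $T'$ displays $ac|bz$ for all $z\notin G_i$. Then a forest
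of both $T$ and $T'$ has at least $N$ trees.
\end{Lemma}

\begin{proof}
A part with leaves both inside and outside $G_i$ uses the edge of $T$ that
cuts off $G_i$. So there is at most one such part. It cannot contain all of
$a,b,c$, because $T$ and $T'$ agree on it. Hence some part is contained in $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}(ii)]
Let $t=\lceil M/(2g)\rceil$ and
$N=\lfloor n/(t+2)\rfloor\ge\lfloor2ng/(M+6g)\rfloor\ge3$. Take a binary tree
with $n-N(t+1)$ leaves and all edges of length $g$. Replace $N$ of its pendant
edges by paths with $t$ edges of length $g$. Attach a new leaf, by an edge of
length $g$, to each of the $t-1$ inner vertices of each path. Make the end of
the $i$th path the root of a subtree $((a_i,b_i),c_i)$ whose edges have length
$f$. This is $T$, and it has $n$ leaves. Obtain $T'$ by exchanging the labels
$b_i$ and $c_i$ for every $i$, and let $G_i=\{a_i,b_i,c_i\}$.

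Leaves in two different sets $G_i$ are at distance more than $2tg\ge M$ in
both trees. For these pairs set $\hd=\infty$. All other pairs have
$|d-d'|\le f$, and for them set $\hd=(d+d')/2$. Since $\eps>f/2$, this is an
$(\eps,M)$ distortion of both metrics. Lemma \ref{lem:gadget} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}(iii)]
A {\em branch} is a complete binary tree with $2^{j-1}$ leaves, together with
an edge above its root. Each of its leaves is $j$ edges below the point where
the branch is attached. Form a rooted tree $((a,B),C)$ as follows. The edge
above the leaf $a$ and the edge above $(a,B)$ have length $f$. The branch $B$
has edges of length $f$, and the branch $C$ has edges of length
$f+f/(3j)\le g$. This rooted tree has $2^j+1$ leaves.

Let $N=\lfloor n/(2^j+1)\rfloor$. Take a binary tree with $n-2^jN$ leaves and
edges of length $f$, and replace $N$ of its leaves by copies of the rooted
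tree. This is $T$. Obtain $T'$ by exchanging the labels of $B$ and $C$ in
every copy, along an isomorphism of the two branches.

The leaves of $B$ are at depth $(j+1)f$ below the root of their copy, and
those of $C$ are at depth $(j+1/3)f$. So the exchange alters each depth by at
most $2f/3$. A distance between leaves that are not in the same copy therefore
changes by at most $4f/3$. Within a copy, distances from $a$ change by $4f/3$,
distances between $B$ and $C$ do not change, and distances inside $B$ or
inside $C$ change by less than $2f/3$. Hence $\hd=(d+d')/2$ is within
$2f/3<\eps$ of both metrics. Lemma \ref{lem:gadget} applies to the leaf sets
of the copies.
\end{proof}

\subsection{The size of the list}

We prove the second part of Theorem \ref{thm:list}. Use the last construction
with $j=1$, so that there are $\lfloor n/3\rfloor$ copies with three leaves
each. In each copy, let any one of the three leaves play the role of $C$. This
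gives $3^{\lfloor n/3\rfloor}$ topologies. In all of them the depths within a
copy are $2f$ or $4f/3$, and the distances within a copy are $2f$ or $10f/3$.

Let $\hd=8f/3$ for pairs in the same copy. For all other pairs, compute $\hd$
as if every leaf of a copy had depth $5f/3$. Each of the trees is within
$2f/3<\eps$ of $\hd$. \qed

\subsection{Tightness of the comparison theorem}

We take $f=1$. For Theorem \ref{thm:compare}(i), let $T$ be the caterpillar
whose leaves are, in order, $x,b_1,c_1,\ldots,b_k,c_k,y$. Its interior edges
have length $1$. The pendant edge of $c_i$ has length $3-2i/(k+1)$, and the
other pendant edges have length $2$. Obtain $T'$ by exchanging the labels
$b_i$ and $c_i$ for every $i$. Each $(b_i,c_i)$ is an inversion, so the path
from $x$ to $y$ has $k$ wrong edges.

Let group $i$ be $\{b_i,c_i\}$, let group $0$ be $\{x\}$, and let group $k+1$
be $\{y\}$. The exchange in group $i$ preserves $d(b_i,c_i)$. It changes the
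distances from $b_i$ and $c_i$ to later groups by $\pm2i/(k+1)$, and to
earlier groups by $\pm2(k+1-i)/(k+1)$. So for leaves in groups $i<l$,
\[
|d-d'|\ \le\ \frac{2i+2(k+1-l)}{k+1}\ \le\ \frac{2k}{k+1}.
\]
Together with the inequality already proved, this gives $\Delta=2k/(k+1)$.

For Theorem \ref{thm:compare}(ii), let the leaves be $z_1,\ldots,z_{2m}$ with
$m\ge2$. To {\em hang} a pair of leaves at a point of the real line, join the
point to a new vertex, and join that vertex to the two leaves, using edges of
length $1$. For $T$, hang $\{z_{2i-1},z_{2i}\}$ at the point $i$, for
$1\le i\le m$. For $T'$, hang $\{z_{2i},z_{2i+1}\}$ at the point $i+1/2$, for
$0\le i\le m$, omitting $z_0$ and $z_{2m+1}$. In both cases keep the subtree
spanned by the leaves and suppress the vertices of degree two.

Every leaf is at distance $2$ from the line, and its point of attachment moves
by $1/2$ between $T$ and $T'$. A pair that hangs together in one tree has
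distance $2$ there and distance $5$ in the other tree. All other distances
change by at most $1$. Hence $\Delta=3$. No interior edge of $T$ separates a
pair $\{z_{2i-1},z_{2i}\}$, while every interior edge of $T'$ separates such a
pair. So the two trees have no interior split in common. \qed

\begin{thebibliography}{99}

\bibitem{ABF} R. Agarwala, V. Bafna, M. Farach, M. Paterson and M. Thorup.
On the approximability of numerical taxonomy (fitting distances by tree
metrics). {\em SIAM J. Comput.} 28, 1999.

\bibitem{AS} B. L. Allen and M. Steel. Subtree transfer operations and their
induced metrics on evolutionary trees. {\em Ann. Comb.} 5, 2001.

\bibitem{Att} K. Atteson. The performance of neighbor-joining methods of
phylogenetic reconstruction. {\em Algorithmica} 25, 1999.

\bibitem{BL} D. I. Bernstein and C. Long. L-infinity optimization to linear
spaces and phylogenetic trees. arXiv:1702.05127, 2017.

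\bibitem{BG} V. Berry and O. Gascuel. Inferring evolutionary trees with strong
combinatorial evidence. {\em Theoret. Comput. Sci.} 240, 2000.

\bibitem{Bun} P. Buneman. The recovery of trees from measures of
dissimilarity. In {\em Mathematics in the Archaeological and Historical
Sciences}, Edinburgh University Press, 1971.

\bibitem{DHJ} C. Daskalakis, C. Hill, A. Jaffe, R. Mihaescu, E. Mossel and
S. Rao. Maximal accurate forests from distance matrices. In {\em Proceedings
of RECOMB}, 2006.

\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch. Phylogenies without branch
bounds: contracting the short, pruning the deep. {\em SIAM J. Discrete Math.}
25, 2011. arXiv:0801.4190.

\bibitem{ESSW} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. J. Warnow.
A few logs suffice to build (almost) all trees (I). {\em Random Structures
Algorithms} 14, 1999.

\bibitem{GS} O. Gascuel and M. Steel. A `stochastic safety radius' for
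distance-based tree reconstruction. {\em Algorithmica} 74, 2016.
arXiv:1411.4106.

\bibitem{GMS} I. Gronau, S. Moran and S. Snir. Fast and reliable
reconstruction of phylogenetic trees with indistinguishable edges.
{\em Random Structures Algorithms} 40, 2012.

\bibitem{MLP} R. Mihaescu, D. Levy and L. Pachter. Why neighbor-joining works.
{\em Algorithmica} 54, 2009. arXiv:cs/0602041.

\bibitem{Mos} E. Mossel. Distorted metrics on trees and phylogenetic forests.
{\em IEEE/ACM Trans. Comput. Biol. Bioinform.} 4, 2007. arXiv:math/0403508.

\bibitem{SS} C. Semple and M. Steel. {\em Phylogenetics}. Oxford University
Press, 2003.

\end{thebibliography}

\end{document}
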